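# Sharp bounds for nested law invariant coherent risk measures of convex costs with independent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nested law invariant coherent risk measures of convex costs driven by stagewise independent, centered noise. Let $M$ be the least upper bound of the dual densities of the one step risk measure. If $M<\infty$, the nested value is at least the larger of a robust and a risk neutral value, and at most the same maximum computed with the noise multiplied by $1+M$. This holds for every horizon and dimension, and also for optimal values of jointly convex multistage programs with bounded decisions. The factor $1+M$ is best possible for every such risk measure except the expectation. For the Average Value-at-Risk and Gaussian noise the best factor is 2. For every real valued law invariant coherent risk measure on $L_p$, $p<\infty$, the nested risk of a seminorm over $T$ stages is at most $O(\log^2T)$ times its worst case expectation over product measures. The exponent 2 cannot be reduced for the mean-semideviation of order $p>1$.

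**Key Words:** Nested risk measures, law invariant, coherent, Average Value-at-Risk, multistage stochastic programming, robust optimization, decoupling

## 1 Introduction

Let $p\in[1,\infty)$ and let $\rho$ be a real valued law invariant coherent risk measure (cf., [1]) on the space $L_p$ of a nonatomic probability space. The basic example is
$$\mathsf{AV@R}_\alpha(Z):=\alpha^{-1}\int_{1-\alpha}^1F_Z^{-1}(s)\,ds,\qquad \alpha\in(0,1].$$
We write $\rho_{|Y}(Z)$ for the value of $\rho$ at the conditional distribution of $Z$ given $Y$. Throughout the paper $\xi_t\in\mathbb R^{d_t}$, $t=1,\dots,T$, are independent random vectors with zero means, finite $p$-th moments and distributions $P_t$, and $\xi:=(\xi_1,\dots,\xi_T)\in\mathbb R^d$. The nested risk of a cost $f(\xi)$ is
$$N(f):=\rho\Big(\rho_{|\xi_1}\big(\cdots\rho_{|\xi_1,\dots,\xi_{T-1}}(f(\xi))\cdots\big)\Big).\tag{1.1}$$

Criteria of this form lead to dynamic programming equations, but it is hard to see what they measure. Xin and Shapiro [21] therefore bounded them by static risk measures of the total cost $Z$. For $\rho=\mathsf{AV@R}_\alpha$ they gave the upper bounds
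$$\alpha^{-(T-1)}\mathsf{AV@R}_\alpha(Z)\quad\text{(for }Z\ge0\text{, cf., [16])}\qquad\text{and}\qquad\mathsf{AV@R}_{\alpha^T}(Z),\tag{1.2}$$
and they extended the second one to comonotonic risk measures. These bounds need neither independence nor convexity, but they can become arbitrarily loose as $T$ grows. Iancu, Petrik and Subramanian [9] characterized the best multiplicative constants on a given scenario tree and showed that computing them is NP-hard in general.

We show that for convex costs the nested risk admits two sided bounds with little or no dependence on $T$. Let $\mathfrak Q_t$ be the set of distributions of $\xi_t$ in the dual representation of $\rho$, and let $U_t$ be the set of their means. We compare $N(f)$ with the expectation $\mathbb E[f(\xi)]$ and with
$$R(f):=\sup_{u\in U_1\times\cdots\times U_T}f(u),\qquad S(f):=\sup_{Q_t\in\mathfrak Q_t}\mathbb E_{Q_1\times\cdots\times Q_T}[f].\tag{1.3}$$
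The first quantity is the criterion of robust optimization. The second is a distributionally robust criterion in which the stages stay independent. Let $M\in[1,\infty]$ be the least upper bound of the dual densities of $\rho$. For $\mathsf{AV@R}_\alpha$ it equals $1/\alpha$.

If $M<\infty$ and $f$ is convex and positively homogeneous, we prove that
$$\max\{R(f),\mathbb E[f(\xi)]\}\le N(f)\le R(f)+M\,\mathbb E[f(\xi)].\tag{1.4}$$
For the Average Value-at-Risk and Gaussian data the coefficient $M$ can be replaced by 1. Without homogeneity the same results hold with the constants applied to the noise, and in that form they extend to optimal values of convex multistage programs (section 3).

For every $\rho$, including those with $M=\infty$, and every seminorm $f$ we prove in section 4 that
$$S(f)\le N(f)\le C(\rho)(\log T)^2S(f),\qquad T\ge2.\tag{1.5}$$
The triangle inequality gives only the factor $T$ here.

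In section 5 we show that for every $\rho\neq\mathbb E$ the supremum of $N(f)/S(f)$ over all horizons, data and seminorms is exactly $1+M$. We also show that (1.5) is tight for the mean-semideviation of order $p>1$, up to a factor of order $(\log\log T)^3$. The extremal examples use data of large dimension.

The correspondence between $\rho$ and $U_t$ for linear costs is well known (cf., [2],[14]). The sets $U_t$ also arise asymptotically in Peng's law of large numbers [15]. The relation between product and nested ambiguity sets is discussed in [17],[19]. Rejection sampling, which we use in section 3, was used in [8] to compare adaptively chosen distributions with bounded densities to a larger independent sample.

Inequality (1.5) is a decoupling inequality. In the classical theory the constants depend on the norm (e.g., [4]), whereas here they do not. The closest results we know concern adaptivity gaps in stochastic probing [7],[10]. For $n$ items, Li, Liu and Zhang [13] proved an $O(\log^2n)$ bound, and Rubinstein and Singla [18] gave a nearly matching example. In our setting neither the number of outcomes of a stage nor the number of available distributions is restricted. We indicate below where our arguments draw on this literature.

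## 2 Dual representations and lower bounds

By Kusuoka's theorem (cf., [11],[20, Chapter 6]) there is a set $\mathfrak M$ of probability measures on $(0,1]$ such that
$$\rho(Z)=\sup_{\mu\in\mathfrak M}\int\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha).\tag{2.1}$$
In particular $\rho\ge\mathbb E$. Let $g(s):=\rho(\mathbf 1_A)$, where $A$ is an event of probability $s$. By (2.1) the function $g$ is nondecreasing and $g(s)/s$ is nonincreasing. We define
$$M:=\lim_{s\downarrow0}\frac{g(s)}s=\sup_{\mu\in\mathfrak M}\int\alpha^{-1}d\mu(\alpha).\tag{2.2}$$
A real valued coherent risk measure on $L_p$ is continuous [20, Chapter 6]. Hence there is $C_\rho\ge1$ such that $g(s)\le C_\rho s^{1/p}$.

Let $\varepsilon$ be a symmetric random sign and put $\beta:=\rho(\varepsilon)$. Since $\mathsf{AV@R}_\alpha(\varepsilon)=\min\{1,\alpha^{-1}-1\}$, we have $\beta>0$ unless $\rho=\mathbb E$.

**Lemma 2.1** *If $\rho\ne\mathbb E$ and $Y\in L_p$ has zero mean, then*
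$$\rho(|Y|)\le(1+\beta^{-1})\big(\rho(Y)+\rho(-Y)\big).$$

**Proof.** Put $A:=\{Y>0\}$ and $\beta_\alpha:=\mathsf{AV@R}_\alpha(\varepsilon)$. The density $1+\beta_\alpha(\mathbf 1_A-\Pr(A))$ takes values in $[0,1/\alpha]$, so $\mathsf{AV@R}_\alpha(Y)\ge\beta_\alpha\mathbb E[Y_+]$. The variables $Y_+$ and $\min\{Y,0\}$ are comonotonic and add up to $Y$, so
$$\mathsf{AV@R}_\alpha(Y_+)=\mathsf{AV@R}_\alpha(Y)-\mathsf{AV@R}_\alpha(\min\{Y,0\})\le\mathsf{AV@R}_\alpha(Y)+\mathbb E[Y_+].$$
By (2.1) we get $\rho(Y)\ge\beta\,\mathbb E[Y_+]$ and $\rho(Y_+)\le(1+\beta^{-1})\rho(Y)$. It remains to apply this to $-Y$ and use subadditivity. ∎

The map $\varphi\mapsto\rho(\varphi(\xi_t))$ is a real valued coherent risk measure on $L_p(P_t)$. Therefore
$$\rho(\varphi(\xi_t))=\max_{Q\in\mathfrak Q_t}\mathbb E_Q[\varphi],\tag{2.3}$$
where $\mathfrak Q_t$ is a convex set of probability measures $Q\ll P_t$ whose densities form a weakly\* compact set. We have $P_t\in\mathfrak Q_t$ and
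$$\max_{Q\in\mathfrak Q_t}Q(A)=g(P_t(A)).\tag{2.4}$$
Thus $Q\le MP_t$ for all $Q\in\mathfrak Q_t$ when $M<\infty$. The set $U_t$ of means of the measures in $\mathfrak Q_t$ is convex and compact, with support function $a\mapsto\rho(a\cdot\xi_t)$.

By independence, $N(f)$ is obtained by applying (2.3) to one variable at a time, starting with the last. If the $\xi_t$ take finitely many values, it follows that $N(f)$ is the maximum of $\mathbb E[f(X)]$ over all *admissible* processes $X$. These are the processes for which the conditional distribution of $X_t$ given $X_1,\dots,X_{t-1}$ always lies in $\mathfrak Q_t$. For general data and convex $f$, Jensen's inequality gives
$$\max\{R(f),\mathbb E[f(\xi)]\}\le S(f)\le N(f).\tag{2.5}$$

We now add decisions $x=(x_0,\dots,x_T)\in\mathbb R^n$, where $x_t$ is chosen after the disturbances $z_1,\dots,z_t$ are observed. Let the cost
$$F:\mathbb R^n\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$$
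be jointly convex and lower semicontinuous (lsc), and equal to $+\infty$ for $x$ outside a compact set. This covers multistage linear programs with bounded decisions whose right hand sides depend affinely on current and past disturbances.

For a scale $s>0$ and nonempty sets $\mathfrak P_t$ of distributions with finite first moments, put $V_T:=F$ and
$$\begin{aligned}W_t(x_{<t},z_{\le t})&:=\inf_{x_t}V_t(x_{\le t},z_{\le t}),\\ V_{t-1}(x_{<t},z_{<t})&:=\sup_{Q\in\mathfrak P_t}\int W_t(x_{<t},z_{<t},sz)\,dQ(z).\end{aligned}\tag{2.6}$$
All these functions are convex, lsc and bounded below by $-C(1+\|z\|)$ for some $C$. This follows by induction, using compactness for the infimum and Fatou's lemma for the integral. We denote the optimal value $W_0$ by

- $\vartheta_N(s)$ if $\mathfrak P_t=\mathfrak Q_t$ (the nested risk averse problem),
- $\vartheta_E(s)$ if $\mathfrak P_t=\{P_t\}$ (the risk neutral problem),
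- $\vartheta_R(s)$ if $\mathfrak P_t$ consists of the point masses on $U_t$ (the adjustable robust problem).

Since $P_t\in\mathfrak Q_t$, backward induction and Jensen's inequality give
$$\max\{\vartheta_R(s),\vartheta_E(s)\}\le\vartheta_N(s).\tag{2.7}$$

## 3 Upper bounds for risk measures with bounded densities

We first reduce the problem to a one step inequality.

**Lemma 3.1** *Let $\sigma>0$. Suppose that for all $t$ and all convex lsc $\varphi:\mathbb R^{d_t}\to\mathbb R\cup\{+\infty\}$,*
$$\sup_{Q\in\mathfrak Q_t}\mathbb E_Q[\varphi]\le\mathbb E\Big[\sup_{u\in U_t}\varphi(u+\sigma\xi_t)\Big].\tag{3.1}$$
*Then for all $s>0$ and $\lambda\in(0,1)$,*
$$\vartheta_N(s)\le\lambda\,\vartheta_R\Big(\frac s\lambda\Big)+(1-\lambda)\,\vartheta_E\Big(\frac{\sigma s}{1-\lambda}\Big).\tag{3.2}$$

**Proof.** Mark the functions (2.6) of the three problems in (3.2) by superscripts $N$, $R$ and $E$. We claim that
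$$V_t^N(\lambda y'+(1-\lambda)y'')\le\lambda V_t^R(y')+(1-\lambda)V_t^E(y'')\tag{3.3}$$
for all histories $y',y''$ of decisions and disturbances. For $t=T$ this is the convexity of $F$.

Suppose that (3.3) holds for $t$. Minimizing over the last decisions in $y'$ and $y''$ gives the same inequality for the functions $W_t$. Now let $y=\lambda y'+(1-\lambda)y''$ be a combination of histories at stage $t-1$. By (3.1),
$$\begin{aligned}V^N_{t-1}(y)&\le\mathbb E\Big[\sup_{u\in U_t}W_t^N(y,su+s\sigma\xi_t)\Big]\\&\le\lambda\sup_{u\in U_t}W_t^R\Big(y',\frac{su}\lambda\Big)+(1-\lambda)\,\mathbb E\Big[W_t^E\Big(y'',\frac{s\sigma\xi_t}{1-\lambda}\Big)\Big].\end{aligned}$$
This is (3.3) for $t-1$. The resulting inequality for $W_0$ is (3.2). ∎

**Theorem 3.2** *Suppose that $M<\infty$, and let $F$ be as in section 2. Then (3.2) holds with $\sigma=M$. In particular, for all $s>0$,*
$$\max\{\vartheta_R(s),\vartheta_E(s)\}\le\vartheta_N(s)\le\max\big\{\vartheta_R((1+M)s),\ \vartheta_E((1+M)s)\big\}.\tag{3.4}$$
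*Moreover, (1.4) holds for every convex positively homogeneous $f:\mathbb R^d\to\mathbb R$.*

**Proof.** We verify (3.1). If $M=1$, then $\mathfrak Q_t=\{P_t\}$ and there is nothing to prove. Let $M>1$, and let $Q\in\mathfrak Q_t$ have mean $u\in U_t$. Then $Q':=(MP_t-Q)/(M-1)$ is a probability measure with mean $-u/(M-1)$.

Take independent $X\sim Q$ and $X'\sim Q'$. Using an independent coin, put $Y:=X$ with probability $1/M$ and $Y:=X'$ otherwise. Then $Y\sim P_t$ and
$$\mathbb E[u+MY\mid X]=u+X+(M-1)\mathbb E[X']=X.\tag{3.5}$$
By Jensen's inequality, $\mathbb E_Q[\varphi]\le\mathbb E[\varphi(u+M\xi_t)]$. This proves (3.1).

The choice $\lambda=1/(1+M)$ in (3.2), together with (2.7), gives (3.4). If there are no decisions and $F=f$ is positively homogeneous, the three values are proportional to $s$. Then (3.2) is the upper bound in (1.4). ∎

For Gaussian data and the Average Value-at-Risk, the constant is also independent of the risk level.

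**Theorem 3.3** *Let $\rho=\mathsf{AV@R}_\alpha$ with $\alpha\in(0,1)$, let the $\xi_t$ be Gaussian, and let $F$ be as in section 2. Then (3.2) holds with $\sigma=1$. In particular,*
$$\max\{\vartheta_R(s),\vartheta_E(s)\}\le\vartheta_N(s)\le\tfrac12\big(\vartheta_R(2s)+\vartheta_E(2s)\big),\tag{3.6}$$
*and $N(f)\le R(f)+\mathbb E[f(\xi)]$ for every convex positively homogeneous $f:\mathbb R^d\to\mathbb R$.*

**Proof.** Let $G$ be a standard normal variable with distribution function $\Phi$, and put $r:=\mathsf{AV@R}_\alpha(G)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d_t}$. We use two classical facts.

- Ehrhard's inequality [5]: for closed convex sets $A,B$ of positive measure and $\lambda\in(0,1)$,
$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).$$
- The isoperimetric inequality [3]: if $A$ is closed and $\gamma(A)\ge\Phi(x)$, then the closed $r$-neighborhood of $A$ has measure at least $\Phi(x+r)$.

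If $P_t$ is the image of $\gamma$ under a linear map, then $U_t$ is the image of the Euclidean ball of radius $r$ under the same map. So in (3.1) we may assume that $P_t=\gamma$ and that $U_t$ is this ball. By monotone convergence we may also assume that $\varphi$ is Lipschitz.

Put $\psi(z):=\max_{\|u\|\le r}\varphi(z+u)$ and
$$q_\varphi(x):=\min\{c:\gamma(\varphi\le c)\ge\Phi(x)\},$$
and define $q_\psi$ in the same way. The function $q_\varphi$ is nondecreasing, and $q_\varphi(G)$ is distributed as $\varphi(\xi_t)$. Ehrhard's inequality, applied to the level sets of $\varphi$, shows that $q_\varphi$ is convex. The $r$-neighborhood of $\{\psi\le c\}$ lies in $\{\varphi\le c\}$, so isoperimetry gives $q_\psi(x)\ge q_\varphi(x+r)$. Hence
$$\mathsf{AV@R}_\alpha(\varphi(\xi_t))=\mathbb E[q_\varphi(G_\alpha)],\qquad\mathbb E[\psi(\xi_t)]\ge\mathbb E[q_\varphi(G+r)],$$
where $G_\alpha$ is distributed as $G$ conditioned on $G>\Phi^{-1}(1-\alpha)$.

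Both $G_\alpha$ and $G+r$ have mean $r$. The ratio of the density of $G_\alpha$ to that of $G+r$ is zero to the left of $\Phi^{-1}(1-\alpha)$ and equals $\alpha^{-1}e^{-rx+r^2/2}$ to the right. So the first density exceeds the second exactly on a bounded interval. Subtract from $q_\varphi$ the affine function which agrees with it at the ends of this interval. The difference is nonpositive on the interval and nonnegative outside. Therefore $\mathbb E[q_\varphi(G_\alpha)]\le\mathbb E[q_\varphi(G+r)]$, which proves (3.1) with $\sigma=1$. ∎

Every Gaussian data process is an affine function of its innovations, which are independent and generate the same filtration. Hence Theorem 3.3 applies to Gaussian processes with arbitrary correlations.

## 4 Upper bounds for general risk measures

We now allow $M=\infty$. The main step is a counting inequality. Its proof uses a backward greedy selection, modeled on the greedy labeling idea of [13], and a density bound makes it independent of the number of outcomes.

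**Lemma 4.1** *Let $P_t$ be probability measures on finite sets $\Xi_t$, and let $*$ be an additional symbol. Let $A_{jt}\subset\Xi_t$, where $j$ runs over a finite nonempty set, and put*
$$n(y):=\max_j\#\{t:y_t\in A_{jt}\}.$$
*Let $Y_t,Y'_t$ take values in $\Xi_t\cup\{*\}$ and be adapted to a filtration $(\mathcal F_t)$. Suppose that, given $\mathcal F_{t-1}$, they are independent and identically distributed, with $\Pr(Y_t=z\mid\mathcal F_{t-1})\le\Lambda P_t(z)$ for all $z\in\Xi_t$, where $\Lambda\ge1$. Then*
$$\mathbb E[n(Y)]\le2+\log_2(2\Lambda T)\,\mathbb E[n(Y')].\tag{4.1}$$

**Proof.** Consider a sequence $b$ with $b_t\in\Xi_t\cup\{*\}$, and put $|b|:=\#\{t:b_t\ne*\}$. Let $\mathcal J_t(b)$ be the set of $j$ such that $b_i\in A_{ji}$ for all $i>t$ with $b_i\ne*$. Let $G_t(b)$ be the union of the sets $A_{jt}$ over those $j$ which maximize $\#\{i<t:Y_i\in A_{ji}\}$ in $\mathcal J_t(b)$. It is empty if $\mathcal J_t(b)$ is empty. The set $G_t(b)$ depends only on $Y_{<t}$ and $b_{>t}$. We can therefore define a random sequence $B$ backward in time by
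$$B_t:=Y_t'\ \text{ if }Y'_t\in G_t(B),\qquad B_t:=*\ \text{ otherwise.}$$

By construction, $\mathcal J_{t-1}(B)$ is a subset of $\mathcal J_t(B)$ which retains one of the maximizers above. In particular $\mathcal J_0(B)\neq\emptyset$, and so $|B|\le n(Y')$. It also follows that the numbers
$$r_t:=\max_{j\in\mathcal J_t(B)}\#\{i\le t:Y_i\in A_{ji}\}$$
satisfy $r_t=r_{t-1}+\mathbf 1\{Y_t\in G_t(B)\}$. Since $r_0=0$ and $r_T=n(Y)$,
$$n(Y)=\sum_{t=1}^T\mathbf 1\{Y_t\in G_t(B)\}.\tag{4.2}$$

Fix a deterministic $b$. Let $I_t:=\mathbf 1\{Y'_t=b_t\}$ if $b_t\ne*$, and $I_t:=\mathbf 1\{Y'_t\notin G_t(b)\}$ if $b_t=*$. By (4.2),
$$2^{n(Y)}\mathbf 1\{B=b\}\le\prod_{t=1}^T2^{\mathbf 1\{Y_t\in G_t(b)\}}I_t.$$
The $t$-th factor is $\mathcal F_t$-measurable. If $b_t\neq*$, its conditional expectation given $\mathcal F_{t-1}$ is at most $2\Lambda P_t(b_t)$. If $b_t=*$, this expectation equals $(1+\pi)(1-\pi)\le1$, where $\pi:=\Pr(Y_t\in G_t(b)\mid\mathcal F_{t-1})$. Hence
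$$\mathbb E\big[2^{n(Y)}\mathbf 1\{B=b\}\big]\le\prod_{t:\,b_t\ne*}2\Lambda P_t(b_t).$$
Multiplying by $(2\Lambda T)^{-|b|}$ and summing over $b$, we obtain
$$\mathbb E\big[2^{n(Y)}(2\Lambda T)^{-|B|}\big]\le(1+1/T)^T\le4.$$
Jensen's inequality and $|B|\le n(Y')$ now give (4.1). ∎

If $\rho=\mathbb E$, then $N=S$. In all other cases (1.5) follows from the next theorem.

**Theorem 4.2** *Let $\rho\ne\mathbb E$. Then for every seminorm $f$ on $\mathbb R^d$,*
$$N(f)\le\Big(6+\frac2\beta\Big)\Big(10+\lceil\log_2T\rceil\log_2\big(2C_\rho^pT^{p+1}\big)\Big)S(f).\tag{4.3}$$

**Proof.** *Reduction to the finite case.* Replace $\xi_t$ by a finitely valued function $\psi_t(\xi_t)$ with zero mean. The dual set of $\psi_t(\xi_t)$ is the image of $\mathfrak Q_t$, since these two compact convex sets have the same support function. So $N(f)$ and $S(f)$ change by at most $\mathrm{Lip}(f)\sum_t\rho(\|\xi_t-\psi_t(\xi_t)\|)$, which can be made arbitrarily small.

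Also, $f$ can be approximated by a polyhedral seminorm within any factor larger than one. We may thus assume that the $\xi_t$ are finitely valued and that
$$f(z)=\max_j\sum_ta_{jt}\cdot z_t$$
for a finite family $(a_j)$ which is closed under a change of sign. Put
$$w_{jt}(z_t):=|a_{jt}\cdot z_t|,\qquad w_{jt}(*):=0,\qquad h(z):=\max_j\sum_tw_{jt}(z_t).$$
Then $N(f)\le N(h)$.

*Comparison of $S(h)$ with $S(f)$.* We use an argument of Giné and Zinn [6]. Let $X_t\sim Q_t\in\mathfrak Q_t$ be independent, and let $\varepsilon_t$ be independent symmetric signs. Symmetrization and (2.3) give
$$\mathbb E[h(X)]\le\max_j\sum_t\rho(|a_{jt}\cdot\xi_t|)+2\,\mathbb E\Big[\max_j\sum_t\varepsilon_t|a_{jt}\cdot X_t|\Big].\tag{4.4}$$
Since $R(f)=\max_j\sum_t\rho(a_{jt}\cdot\xi_t)$, Lemma 2.1 bounds the first term by $2(1+\beta^{-1})R(f)$.

The contraction principle [12, Section 4.5] states that $\mathbb E\max_j\sum_t\varepsilon_t|c_{jt}|\le\mathbb E\max_j\sum_t\varepsilon_tc_{jt}$ for real numbers $c_{jt}$. So the last expectation in (4.4) is at most
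$$\mathbb E[f(\varepsilon_1X_1,\dots,\varepsilon_TX_T)]\le2\max_{I\subset\{1,\dots,T\}}\mathbb E[f(X_I)],$$
where $X_I$ is $X$ with the components outside $I$ set to zero. Using $P_t$ for $t\notin I$ and Jensen's inequality, we get $\mathbb E[f(X_I)]\le S(f)$. Together with (2.5) this gives
$$S(h)\le(6+2\beta^{-1})S(f).\tag{4.5}$$

*Truncation.* If $S(h)=0$, then $h(\xi)=0$ almost surely and $N(h)=0$. Otherwise normalize so that $S(h)=1/2$. Put $v_t:=\max_jw_{jt}$. For independent $X_t\sim Q_t\in\mathfrak Q_t$ we have $\Pr(\max_tv_t(X_t)>1)\le1/2$. Considering the first $t$ with $v_t(X_t)>1$, we get
$$\tfrac12\ge\mathbb E[h(X)]\ge\tfrac12\sum_t\mathbb E_{Q_t}[v_t\mathbf 1\{v_t>1\}].$$
Therefore
$$\sum_t\max_{Q\in\mathfrak Q_t}\mathbb E_Q[v_t\mathbf 1\{v_t>1\}]\le1.\tag{4.6}$$
Put $\Lambda:=(C_\rho T)^p$. For $Q\in\mathfrak Q_t$, the set where $dQ/dP_t>\Lambda$ has $P_t$-measure at most $1/\Lambda$. By (2.4) its $Q$-measure is at most $g(1/\Lambda)\le1/T$.

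*Decoupling.* Now let $X$ be an admissible process with $\mathbb E[h(X)]=N(h)$ and conditional distributions $Q_t(\cdot\mid X_{<t})$. Given $X$, draw $X'_t\sim Q_t(\cdot\mid X_{<t})$ independently for all $t$. The conditional distribution of $X'$ is a product of measures from the sets $\mathfrak Q_t$, so $\mathbb E[h(X')]\le1/2$.

Put $Y_t:=X_t$ if $v_t(X_t)\le1$ and $Q_t(X_t\mid X_{<t})\le\Lambda P_t(X_t)$, and $Y_t:=*$ otherwise. Obtain $Y'_t$ from $X'_t$ by the same rule, with the same measure $Q_t(\cdot\mid X_{<t})$. The assumptions of Lemma 4.1 hold for the filtration generated by $(X_t,X'_t)$. Each of the two truncations costs at most 1 in expectation, so
$$N(h)\le2+\mathbb E[h(Y)].$$

Let $k_0:=\lceil\log_2T\rceil$ and
$$n_k(y):=\max_j\#\{t:w_{jt}(y_t)>2^{-k}\}\le2^kh(y).$$
Every $w\in[0,1]$ satisfies $w\le2^{-k_0}+\sum_{k=1}^{k_0}2^{-k}\mathbf 1\{w>2^{-k}\}$. Hence $h(Y)\le1+\sum_{k=1}^{k_0}2^{-k}n_k(Y)$. Since $\mathbb E[n_k(Y')]\le2^{k-1}$, Lemma 4.1 yields
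$$N(h)\le5+\tfrac12k_0\log_2(2\Lambda T)=\big(10+k_0\log_2(2\Lambda T)\big)S(h).$$
Together with (4.5) this proves (4.3). ∎

## 5 Discussion and examples

Let $\Gamma_T(\rho)$ be the supremum of $N(f)/S(f)$ over all dimensions, all data with $T$ stages and all seminorms with $S(f)>0$. It is nondecreasing in $T$. Since $S(f)$ does not depend on the order of the stages, reordering them changes the nested risk of a seminorm by a factor of at most $\Gamma_T(\rho)$.

**Theorem 5.1** *Let $\rho\neq\mathbb E$.*

(i) *We have $\sup_T\Gamma_T(\rho)=1+M$, whether $M$ is finite or not.*

(ii) *Suppose that $c_1s^\theta\le g(s)\le c_2s^\theta$ on $[0,1]$ for some $\theta\in(0,1)$ and $c_1,c_2>0$. Then there are $c,C>0$, depending on $\rho$, such that for all large $T$,*
$$c\,\frac{(\log T)^2}{(\log\log T)^3}\le\Gamma_T(\rho)\le C(\log T)^2.$$

(iii) *For $\rho=\mathsf{AV@R}_\alpha$ with $\alpha\in(0,1)$, the supremum of $N(f)/S(f)$ over all horizons, Gaussian data and seminorms is 2.*

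By (2.5) and homogeneity, the scaling factors $1+M$ in (3.4) and 2 in (3.6) therefore cannot be reduced. Part (ii) applies to the mean-semideviation $\mathbb E[Z]+\lambda\|(Z-\mathbb E[Z])_+\|_p$ with $\lambda\in(0,1]$ and $p>1$. Indeed, in that case $g(s)=s+\lambda(1-s)s^{1/p}$.

The examples for (i) and (ii) are assembled from smaller ones. A *block* consists of finitely many stages of independent, centered, finitely valued data, together with linear functions $Y(c,b)$ of these data. The *color* $c$ and the *label* $b$ run over finite sets. The block has *parameters* $(a,v_{\rm av},v_{\max},v_{\rm fix})$ if the following conditions hold, the last two for every product $Q$ of measures from the sets $\mathfrak Q_t$.

- $N(\max_bY(c,b))\ge a$ for every $c$.
- The function $c\mapsto\mathbb E_Q[\max_b|Y(c,b)|]$ has average at most $v_{\rm av}$ and maximum at most $v_{\max}$.
- $\mathbb E_Q|Y(c,b)|\le v_{\rm fix}$ for all $c$ and $b$.

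**Lemma 5.2** *Consider $J$ blocks with parameters $(a^j,v^j_{\rm av},v^j_{\max},v^j_{\rm fix})$. Suppose that each has at most $\tau$ stages, $K$ colors and $L\ge2$ labels, and that $|Y(c,b)|\le H$ almost surely. Let $1/\eta$ be a positive integer and put $n:=\lceil2\eta^{-2}\log(2JKL\eta^{-3})\rceil$. Then there are data with at most $2\tau n^J$ stages and a seminorm $f$ such that*
$$N(f)\ge\sum_{j=1}^Ja^j,\qquad S(f)\le\max_j\Big\{\sum_{i<j}v^i_{\rm fix}+v^j_{\max}+\sum_{i>j}v^i_{\rm av}\Big\}+4JH\eta.\tag{5.1}$$

The proof is in the Appendix. In the construction, a few heavily weighted early outcomes determine which of many lightly weighted later outcomes are valuable. The same principle underlies the examples in [18].

**Proof of Theorem 5.1.** The upper bounds follow from (2.5) and Theorems 3.2, 4.2 and 3.3, respectively. We prove the lower bounds. When $L$ is a power of two, $h_1,\dots,h_L\in\{-1,1\}^L$ denote the rows of a Hadamard matrix.

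(i) Fix positive integers $k$ and $J$, and a power of two $L$. The first block has one stage. Draw $X$ uniformly from $\{1,\dots,k\}\times\{1,\dots,L\}$, take its centered indicator vector as the data, and put
$$Y(c,b):=\frac kJ\Big(\mathbf 1\{X=(c,b)\}-\frac1{kL}\Big).$$
By (2.4) we can take
$$Ja=kg\Big(\frac1k\Big)-\frac1L,\quad Jv_{\rm av}=1+\frac1L,\quad Jv_{\max}=k+1,\quad Jv_{\rm fix}=kg\Big(\frac1{kL}\Big)+\frac1L.$$

The second block has $L$ stages, whose data are independent symmetric signs $\varepsilon=(\varepsilon_1,\dots,\varepsilon_L)$. It has $L$ colors and one label, and $Y(c):=h_c\cdot\varepsilon/(\beta L)$. Here $a=1$. Under a product measure, the mean $u$ of $\varepsilon$ satisfies $|u_t|\le\beta$, and
$$\mathbb E_Q|Y(c)|\le\frac{|h_c\cdot u|}{\beta L}+\frac1{\beta\sqrt L},\qquad\sum_c\Big(\frac{h_c\cdot u}{\beta L}\Big)^2\le1.$$
So we can take $v_{\rm av}=(1+\beta^{-1})/\sqrt L$ and $v_{\max}=v_{\rm fix}=1+1/(\beta\sqrt L)$.

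Apply Lemma 5.2 to $J$ copies of the first block followed by the second block. Let $\eta\to0$, then $L\to\infty$, then $J\to\infty$. Since $g(s)\to0$ as $s\downarrow0$, the two bounds in (5.1) tend to $1+kg(1/k)$ and to 1. Finally let $k\to\infty$ and use (2.2).

(ii) We use a tree example of the kind familiar from stochastic probing (cf., [7]). The constants below depend only on $c_1,c_2,\theta$. Let $m\ge4$ be an integer and $k:=\lceil(3c_2m^3/c_1)^{1/\theta}\rceil$. Let $\nu$ be the number of edges of the $k$-ary tree of depth $m$. Take $K:=\lceil\nu^{\theta/(1-\theta)}\rceil$ disjoint copies of this tree, one for each color, and put
$$\delta:=\frac1{K\nu}\le m^{-3},\qquad\tau:=\Big\lceil\frac{2m}{g(k\delta)}\Big\rceil.$$

At each of $\tau$ stages draw an edge $X_t$ uniformly from this forest, and take its centered indicator vector as the data. A label $b$ consists of a path $e_1,\dots,e_m$ from the root to a leaf, together with times $t_1,\dots,t_m\in\{1,\dots,\tau\}$. Put
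$$Y(c,b):=\sum_{i=1}^m\big(\mathbf 1\{X_{t_i}=(c,e_i)\}-\delta\big).$$
Let $\ell_c$ be the largest number of distinct drawn edges on one such path in tree $c$. Then
$$|Y(c,b)|\le m,\qquad\max_bY(c,b)=\ell_c-m\delta,\qquad\max_b|Y(c,b)|\le\ell_c+m\delta.$$

By (2.4), an admissible process can give probability $g(k\delta)$ to the $k$ edges leaving any chosen vertex of tree $c$. Start at the root and move down whenever one of these edges is drawn. A leaf is reached with the probability that a binomial variable of mean $\tau g(k\delta)\ge2m$ is at least $m$. By Chebyshev's inequality this probability is at least $1/2$. So we can take $a=m/4$.

For a product measure and a set $A$ of edges, put $\mu(A):=\sum_tQ_t(A)$. By (2.4) and the choice of $k$,
$$\mu(A)\le\tau c_2(|A|\delta)^\theta\le m^{-2}|A|^\theta.\tag{5.2}$$
Applied to single edges, this allows $v_{\rm fix}=2/m$. Applied to the whole forest, it gives $\sum_c\ell_c\le\tau\le m^{-2}K$, which allows $v_{\rm av}=2/m^2$. We show in the Appendix that (5.2) also implies
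$$\mathbb E_Q[\ell_c]=O(\log m).\tag{5.3}$$
Hence $v_{\max}=O(\log m)$.

Apply Lemma 5.2 to $J=m$ copies of this block, with $H=m$ and $\eta=m^{-2}$. We obtain $N(f)\ge m^2/4$ and $S(f)=O(\log m)$. Here $\log K$ and $\log\tau$ are $O(m\log m)$, and $L=(k\tau)^m$. So $n=m^{O(1)}$, and the number of stages is $\exp(O(m\log m))$. For given large $T$ we can thus take $m$ of order $\log T/\log\log T$, which proves the claim.

(iii) Let $L$ be a power of two and let $r$ be as in the proof of Theorem 3.3. Let $\xi_1$ be standard Gaussian in $\mathbb R^L$, and let $\xi':=(\xi_2,\dots,\xi_{L+1})$ consist of standard normal variables. Put $m_L:=\mathbb E[\max_b|\xi_{1b}|]$, which is of order $\sqrt{\log L}$, and
$$f(z):=\max_b\Big\{\frac{|z_{1b}|}{m_L}+\frac{|h_b\cdot z'|}{rL}\Big\}.$$
For each $b$ the nested risk of $h_b\cdot\xi'/(rL)$ is 1. Choosing $b$ after $\xi_1$ is observed gives $N(f)\ge2$.

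Consider a product measure $Q$, and let $u$ be the mean of $\xi'$ under $Q$. Applying (3.5) in each coordinate gives
$$\mathbb E_Q\big[\max_b|h_b\cdot(\xi'-u)|\big]\le\alpha^{-1}\sqrt L\,m_L.$$
The numbers $\delta_b:=|h_b\cdot u|/(rL)$ satisfy $\sum_b\delta_b^2\le1$. So all of them are at most 1, and at most $\eta^{-2}$ of them exceed a given $\eta>0$.

For the indices with $\delta_b>\eta$ we use $\mathbb E_Q|\xi_{1b}|\le1/\alpha$. For the others we use $\mathbb E_Q[(\max_b|\xi_{1b}|-m_L)_+]\le1/\alpha$. The latter holds because a 1-Lipschitz function of a standard Gaussian vector has variance at most 1. Consequently
$$S(f)\le1+\eta+\frac{1+\eta^{-2}}{\alpha m_L}+\frac{m_L}{\alpha r\sqrt L}.$$
Let $L\to\infty$ and then $\eta\to0$. ∎

**Example 1** Let $M<\infty$ and let $f$ be a seminorm. Suppose that $|a\cdot z|\le f(z)$ for all $z$, and put $Y_t:=a_t\cdot\xi_t$. The Cauchy–Schwarz inequality, Khintchine's inequality and symmetrization give
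$$\sum_t\rho(Y_t)\le\frac M2\sum_t\mathbb E|Y_t|\le\frac M2\sqrt{2T}\;\mathbb E\Big|\sum_t\varepsilon_tY_t\Big|\le M\sqrt{2T}\;\mathbb E[f(\xi)].$$
The supremum of the left hand side over $a$ is $R(f)$. By (1.4),
$$N(f)\le M\big(1+\sqrt{2T}\big)\rho(f(\xi)).$$
For such costs, the coefficient $\alpha^{-(T-1)}$ in (1.2) can thus be replaced by $\alpha^{-1}(1+\sqrt{2T})$. For $\alpha<1$, the order $\sqrt T$ is attained by $f(z)=|z_1+\dots+z_T|$ with standard normal data.

**Example 2** Let $\rho=\mathsf{AV@R}_\alpha$ with $\alpha<1$, let the $\xi_t$ be standard normal, and let $f(z)=\max_t|z_t|$. The second bound in (1.2) is at least of order $\sqrt T$. Theorem 3.3 shows that $N(f)$ lies between $\mathbb E[f(\xi)]\sim\sqrt{2\log T}$ and $\mathbb E[f(\xi)]+r$.

**Example 3** Without homogeneity, the constant in (3.4) cannot be moved from the noise to the value. Let $\rho=\mathsf{AV@R}_{1/2}$ and let $\xi_t=(c_t,b_t)$ be uniform on $\{-1,1\}^2$. Let $\mathcal V$ be the set of sequences with $c_{t+1}=b_t$ for all $t<T$. The convex function
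$$f(z):=\max_{v\in\mathcal V}(v\cdot z-2T+1)_+$$
agrees with the indicator of $\mathcal V$ on the support of $\xi$, and $N(f)=1$. Each $Q_t\in\mathfrak Q_t$ is a $2\times2$ matrix of Frobenius norm at most $2^{-1/2}$. The probability of $\mathcal V$ under a product measure is the sum of the entries of $Q_1\cdots Q_T$. Hence $S(f)\le2^{1-T/2}$.

When $M=\infty$, our results concern seminorms only and do not cover problems with recourse decisions. The exact power of $\log\log T$ in Theorem 5.1(ii) also remains open.

## 6 Appendix

**Proof of Lemma 5.2.** The data are arranged in $J$ consecutive levels. Level $j$ consists of $n_j:=n^j$ independent copies of block $j$, with functions $Y_{jl}$, $l=1,\dots,n_j$. There are at most $2\tau n^J$ stages in total.

A *word* $w=(w_1,\dots,w_J)$ assigns a label $w_{jl}$ to every copy. Let $\mathcal W_j$ be the set of prefixes $w_{<j}$, and put $D:=K\eta^{-3}$. Since $|\mathcal W_j|\le L^{2n^{j-1}}$, the choice of $n$ gives
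$$\eta^2n_j\ge\max\{\log(2|\mathcal W_j|),\ \log(2JD)\}.\tag{6.1}$$

We next assign colors $c_{j1}(\pi),\dots,c_{jn_j}(\pi)$ to every prefix $\pi\in\mathcal W_j$. We require the following property. For any functions $\phi_1,\dots,\phi_{n_j}$ from the colors to $[0,H]$, with averages $\bar\phi_l$, fewer than $D$ prefixes satisfy
$$\frac1{n_j}\sum_l\phi_l(c_{jl}(\pi))>\frac1{n_j}\sum_l\bar\phi_l+2\eta H.\tag{6.2}$$

This is achieved by a standard random coding argument. By rounding up, it is enough to treat functions whose values are multiples of $\eta H$, with $\eta H$ in place of $2\eta H$. There are at most $(1+1/\eta)^{Kn_j}\le e^{Kn_j/\eta}$ such families. Choose all colors independently and uniformly. By Hoeffding's inequality and (6.1), the property fails with probability at most
$$e^{Kn_j/\eta}\,|\mathcal W_j|^D\,e^{-2\eta^2n_jD}\le2^{-D}<1.$$
So a suitable assignment exists. Define
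$$Z_j(w):=\frac1{n_j}\sum_lY_{jl}\big(c_{jl}(w_{<j}),w_{jl}\big),\qquad f:=\max_w\Big|\sum_jZ_j(w)\Big|.$$
This is a seminorm of the data.

To bound $N(f)$, construct an admissible process and a word together, level by level. Once $w_{<j}$ is known, use in copy $l$ of level $j$ the admissible process which maximizes the expectation of $\max_bY_{jl}(c_{jl}(w_{<j}),b)$. Afterwards let $w_{jl}$ be a maximizing label. Then $\mathbb E[Z_j(w)]\ge a^j$, which gives the first inequality in (5.1).

To bound $S(f)$, fix a product measure $Q$. At level $j$ put $\phi_l(c):=\mathbb E_Q[\max_b|Y_{jl}(c,b)|]$, and call a prefix $\pi\in\mathcal W_j$ *favored* if it satisfies (6.2). The favored prefixes are deterministic, and there are at most $JD$ of them in total. We consider two kinds of averages.

First, for $\pi\in\mathcal W_j$ let
$$A_j(\pi):=\frac1{n_j}\sum_l\max_b|Y_{jl}(c_{jl}(\pi),b)|.$$
Its mean is at most $v^j_{\max}$. If $\pi$ is not favored, its mean is at most $v^j_{\rm av}+2\eta H$.

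Second, a favored prefix $\pi$ of a level later than $j$ determines $w_{\le j}$. For such $\pi$ let
$$A_j'(\pi):=\frac1{n_j}\sum_l|Y_{jl}(c_{jl}(w_{<j}),w_{jl})|.$$
Its mean is at most $v^j_{\rm fix}$.

Let $\Delta_j\ge0$ and $\Delta'_j\ge0$ be the largest excess over the mean among the averages $A_j(\pi)$ and $A'_j(\pi)$, respectively. Each of these is an average of $n_j$ independent variables with values in $[0,H]$. For $q$ such averages, Hoeffding's lemma bounds the expected largest excess by $H\sqrt{\log(q+1)/(2n_j)}$. By (6.1), both $\Delta_j$ and $\Delta_j'$ have mean at most $\eta H$.

Take any word $w$. Let $j$ be the last level for which $w_{<j}$ is favored, and let $j=1$ if there is none. Then
$$|Z_i(w)|\le\begin{cases}v^i_{\rm fix}+\Delta'_i,&i<j,\\ v^j_{\max}+\Delta_j,&i=j,\\ v^i_{\rm av}+2\eta H+\Delta_i,&i>j.\end{cases}$$
Thus $f$ exceeds the maximum in (5.1) by at most $2JH\eta+\sum_i(\Delta_i+\Delta_i')$. Taking expectations gives the second inequality in (5.1). ∎

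**Proof of (5.3).** Fix a color $c$. Put $x_i:=m^{-2^{i+1}}$ for $i\ge0$, and let $I$ be the first index with $x_I\le1/\nu$. Since $\log\nu=O(m\log m)$, we have $I=O(\log m)$.

By (5.2), every edge $e$ satisfies $\mu(e)\le x_0$. Divide the edges of tree $c$ into classes $0,\dots,I$. For $i<I$, class $i$ consists of the edges with $x_i^2<\mu(e)\le x_i$. Class $I$ consists of those with $\mu(e)\le x_I$. Class $i$ has at most $x_i^{-2/(1-\theta)}$ edges. For $i<I$ this follows from (5.2), and for $i=I$ it follows from $\nu\le1/x_I$.

Fix an integer $q\ge2+4/(1-\theta)$. A set of $q$ edges on a path from the root to a leaf is determined by its deepest edge and the depths of the others. So class $i$ contains at most $x_i^{-2/(1-\theta)}m^q$ such sets.

Distinct edges must be drawn at distinct stages, and the stages are independent under $Q$. Hence a given set is drawn entirely with probability at most $\prod_e\mu(e)\le x_i^q$. Since $m\le x_i^{-1/2}$, the probability that some such set in class $i$ is drawn is at most
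$$x_i^{\,q/2-2/(1-\theta)}\le x_i\le1/m.$$
A path has $m$ edges, so each class contributes at most $q+1$ to $\mathbb E_Q[\ell_c]$. Therefore $\mathbb E_Q[\ell_c]\le(q+1)(I+1)=O(\log m)$. ∎

## References

[1] P. Artzner, F. Delbaen, J.-M. Eber and D. Heath, Coherent measures of risk, *Mathematical Finance*, 9 (1999), 203–228.

[2] D. Bertsimas and D.B. Brown, Constructing uncertainty sets for robust linear optimization, *Operations Research*, 57 (2009), 1483–1495.

[3] C. Borell, The Brunn–Minkowski inequality in Gauss space, *Inventiones Mathematicae*, 30 (1975), 207–216.

[4] S. Cox and S. Geiss, On decoupling in Banach spaces, `arXiv:1805.12377`.

[5] A. Ehrhard, Symétrisation dans l'espace de Gauss, *Mathematica Scandinavica*, 53 (1983), 281–301.

[6] E. Giné and J. Zinn, Some limit theorems for empirical processes, *Annals of Probability*, 12 (1984), 929–989.

[7] A. Gupta, V. Nagarajan and S. Singla, Adaptivity gaps for stochastic probing: submodular and XOS functions, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2017.

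[8] N. Haghtalab, T. Roughgarden and A. Shetty, Smoothed analysis with adaptive adversaries, `arXiv:2102.08446`.

[9] D.A. Iancu, M. Petrik and D. Subramanian, Tight approximations of dynamic risk measures, *Mathematics of Operations Research*, 40 (2015), 655–682.

[10] T. Kesselheim, M. Molinaro and S. Singla, Supermodular approximation of norms and applications, `arXiv:2406.15180`.

[11] S. Kusuoka, On law invariant coherent risk measures, *Advances in Mathematical Economics*, 3 (2001), 83–95.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[13] J. Li, Y. Liu and Y. Zhang, Adaptivity gaps for stochastic probing with subadditive functions, *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2025.

[14] K. Natarajan, D. Pachamanova and M. Sim, Constructing risk measures from uncertainty sets, *Operations Research*, 57 (2009), 1129–1141.

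[15] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*, Springer, Berlin, 2019.

[16] G.Ch. Pflug and W. Römisch, *Modeling, Measuring and Managing Risk*, World Scientific, 2007.

[17] A. Pichler and A. Shapiro, Mathematical foundations of distributionally robust multistage optimization, *SIAM Journal on Optimization*, 31 (2021), 3044–3067.

[18] A. Rubinstein and S. Singla, Secretary, prophet, and stochastic probing via big-decisions-first, `arXiv:2604.00437`.

[19] A. Shapiro, Rectangular sets of probability measures, *Operations Research*, 64 (2016), 528–541.

[20] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[21] L. Xin and A. Shapiro, Bounds for nested law invariant coherent risk measures, *Operations Research Letters*, 40 (2012), 431–435.
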